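# Sharp bandwidth thresholds for strong consistency and rates of recursive density estimates under $(\alpha,\beta)$-mixing at a regular rate

Claude

*Autonomous unpublished manuscript*

Let $\{X_j;\,j\ge1\}$ be a stationary $(\alpha,\beta)$-mixing process in $\mathbb R^d$, $0<\alpha<1$, with coefficients $O(e^{-\ell(n)})$, where $\ell$ is a regular rate. This covers coefficients of order $n^{-r}$, $r>0$, and $(\log n)^{-r}$, $r>1$. Put $\Psi(z)=\int_1^z\ell(t)\,dt/t$ and $H=-\alpha\log\alpha-\beta\log\beta$. Under the usual conditions on kernel and bandwidth, the recursive density estimator is strongly consistent at continuity points if $\liminf\Psi(nh_n^d)/\log\log n>H$. If $h_n=O(h_{2n})$ and the same inequality holds for $(nh_n^d)^{1/2}$, its random error is $O((\log\log n/(nh_n^d))^{1/2})$ almost surely. For $h_n=O(h_{2n})$ and kernels bounded away from zero near the origin, each conclusion fails for some process in the class when the corresponding upper limit is less than $H$. A sufficient condition without regularity of the mixing rate contains and strengthens the main theorem of Cai (1991).

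recursive density estimate * a.s. convergence rates * $(\alpha,\beta)$-mixing * bandwidth threshold * conditional density

## 1. Introduction

Let $\{X_j;\,j\ge1\}$ be a stationary $\mathbb R^d$-valued process with marginal density $f$, and estimate $f$ by the recursive kernel method of Wolverton and Wagner (1969), with bandwidths $h_n$. For independent data, $nh_n^d/\log\log n\to\infty$ is enough for pointwise strong consistency (Devroye, 1979). Under further bandwidth conditions the random error obeys a law of the iterated logarithm (Wegman and Davies, 1979; Hall, 1981; Mokkadem, Pelletier and Slaoui, 2009).

Almost sure rates for mixing data were obtained by Masry and Györfi (1987) and Masry (1989). Cai (1991) came within a factor $(\log\log n)^{\delta/2}$ of the independent rate for $(\alpha,\beta)$-mixing processes, under a condition that ties the bandwidth to the mixing coefficients. His theorem is the closest earlier result. Later work includes Liebscher (1996) for strong mixing, and the exact laws of the iterated logarithm of Huang, Chen and Wu (2014) under predictive dependence conditions. For the nonrecursive estimator, uniform convergence is treated by Peligrad (1992) under $\varphi$-mixing and by Zhao and Lin (2013) under $\rho$-mixing. To our knowledge, it has not been determined how small the bandwidth may be for a given $(\alpha,\beta)$-mixing rate, even for $\rho$-mixing.

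We answer this question for $0<\alpha<1$ and regular mixing rates, both for consistency and for the rate of independent data. The critical constant is the entropy of the pair $(\alpha,\beta)$. The main tool is a tail inequality for sums of rare events, in which this entropy appears. Renewal processes show that it cannot be lowered. We do not treat the case of equality at the threshold, nor identify the constant in the iterated logarithm bound.

Section 2 contains the results, including those for conditional densities, together with three quoted lemmas and the tail inequality. Section 3 contains the proofs.

## 2. Main results

Throughout, $K$ is a nonnegative Borel function on $\mathbb R^d$ with

$$\int K(u)\,du=1,\qquad \sup_u\,(1+\|u\|^d)K(u)<\infty, \tag{2.1}$$

and the bandwidths satisfy

$$h_n\searrow0,\qquad \tau_n=N_n/\log\log n\to\infty,\quad\text{where } N_n=nh_n^d. \tag{2.2}$$

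With $K_j(u)=h_j^{-d}K(u/h_j)$, the estimator is

$$\hat f_n(x)=\frac1n\sum_{j=1}^nK_j(x-X_j).$$

Let $\mathscr F_i^k=\sigma(X_j;\,i\le j\le k)$, and let $\alpha,\beta\ge0$ with $\alpha+\beta=1$. The $(\alpha,\beta)$-mixing coefficient $\lambda(n)$ is the least constant such that

$$|E\xi\eta-E\xi E\eta|\le\lambda(n)\|\xi\|_{1/\alpha}\|\eta\|_{1/\beta} \tag{2.3}$$

for all $k$, all $\xi\in L_{1/\alpha}(\mathscr F_1^k)$ and all $\eta\in L_{1/\beta}(\mathscr F_{k+n}^\infty)$. It is nonincreasing in $n$. The cases $\alpha=\frac12$ and $\alpha=1$ correspond to $\rho$-mixing and $\varphi$-mixing. Unless otherwise stated, $0<\alpha<1$. Put

$$H=-\alpha\log\alpha-\beta\log\beta,\qquad \Lambda(t)=\sum_{l\ge0:\ 2^l\ge t}\lambda(2^l).$$

Cai's joint densities are obtained by taking $X_j=(Y_{j+i_1},\dots,Y_{j+i_d})$ for a real stationary process $\{Y_j\}$. This only shifts the argument of $\lambda$ by a constant.

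### 2.1. Joint density estimators

Call a nondecreasing function $\ell:[1,\infty)\to(0,\infty)$ a *regular rate* if $\ell(e^y)$ is regularly varying as $y\to\infty$ and $\ell(t)/\log\log t$ has a limit in $(1,\infty]$. Examples, for large $t$, are $r\log\log t$ with $r>1$, and $r(\log t)^s$ with $r,s>0$. Put

$$\Psi(z)=\int_1^z\ell(t)\,\frac{dt}t .$$

**Theorem 2.1.** *Let $\lambda(n)=O(e^{-\ell(n)})$ for a regular rate $\ell$, and let $f$ be continuous at $x$.*

(a) *If*

$$\liminf_{n\to\infty}\Psi(N_n)/\log\log n>H,$$

*then*

$$\hat f_n(x)\to f(x)\quad\text{a.s.} \tag{2.4}$$

(b) *If $h_n=O(h_{2n})$ and*

$$\liminf_{n\to\infty}\Psi(N_n^{1/2})/\log\log n>H,$$

*then, for a finite nonrandom constant $C$,*

$$\limsup_{n\to\infty}\Big(\frac{nh_n^d}{\log\log n}\Big)^{1/2}|\hat f_n(x)-E\hat f_n(x)|\le C\quad\text{a.s.} \tag{2.5}$$

In neither part can $H$ be replaced by a smaller number.

**Theorem 2.2.** *Let $\ell$ be a regular rate, let $h_n=O(h_{2n})$, and let $K$ be bounded away from zero near the origin. Let $f$ be any density that is continuous and positive at $x$.*

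(a) *If $\limsup\Psi(N_n)/\log\log n<H$, there is a stationary process with marginal density $f$ and $\lambda(n)=O(e^{-\ell(n)})$ such that*

$$\limsup_{n\to\infty}\hat f_n(x)=\infty\quad\text{a.s.}$$

(b) *If $\limsup\Psi(N_n^{1/2})/\log\log n<H$, there is a stationary process with marginal density $f$ and $\lambda(n)=O(e^{-\ell(n)})$ such that, for every $q>0$,*

$$\limsup_{n\to\infty}\frac{(nh_n^d)^{1/2}}{(\log\log n)^{q}}\,|\hat f_n(x)-E\hat f_n(x)|=\infty\quad\text{a.s.}$$

The next sufficient condition needs no regularity of $\lambda$. Put

$$\Phi(z)=\int_1^z\log^+\frac1{\Lambda(t)}\,\frac{dt}t\in[0,\infty].$$

**Theorem 2.3.** *Let $\sum_k\lambda(2^k)<\infty$, and let $f$ be continuous at $x$.*

(a) *If $\liminf\Phi(A\tau_n)/\log\log n>H$ for some $A\ge1$, then (2.4) holds.*

(b) *If $h_n=O(h_{2n})$ and $\liminf\Phi(A\tau_n^{1/2})/\log\log n>H$ for some $A\ge1$, then (2.5) holds.*

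**Remark 2.1.** Theorem 2.3 contains Theorem 2.1 of Cai (1991), for all $0\le\alpha\le1$. With $\gamma=\min\{1/\alpha,1/\beta\}$, Cai assumes $\lambda^\gamma(t_n)=O((\log n)^{-s})$ for some $s>5$. In part (a), $t_n=\tau_n$. In part (b), $t_n=(N_n/(\log\log n)^{1+\delta})^{1/2}\le\tau_n^{1/2}$ is assumed to increase, which gives $h_n=O(h_{2n})$.

By Lemma 2.3 below, the $(\frac12,\frac12)$-coefficient at $t_n$ is then $O((\log n)^{-5/2})$. So is the one at $n$, since $t_n\le n$ eventually. For these coefficients $\Lambda(t_n)=O((\log n)^{-3/2})$, and hence $\liminf\Phi(et_n)/\log\log n\ge\frac32>\log2$. Thus Theorem 2.3 applies, and (2.5) removes the factor $(\log\log n)^{\delta/2}$ from Cai's rate.

**Remark 2.2.** The table gives the critical size of $\log(nh_n^d)$ for consistency, according to Theorems 2.1 and 2.2. In both rows the critical size for (2.5) is twice as large.

| $\lambda(n)$ of order | critical size of $\log(nh_n^d)$ | Cai's consistency condition requires at least |
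|---|---|---|
| $n^{-r}$, $r>0$ | $\big(\frac{2H}r\log\log n\big)^{1/2}$ | $\frac5{\gamma r}\log\log n$ |
| $(\log n)^{-r}$, $r>1$ | $\frac Hr\,\frac{\log\log n}{\log\log\log n}$ | $(\log n)^{5/(\gamma r)}$, and $\gamma r>5$ |

**Remark 2.3.** If $\sum\lambda(2^k)<\infty$, then $\Phi(z)/\log z\to\infty$. Both limit conditions in Theorem 2.3 therefore hold whenever $nh_n^d\ge(\log n)^c$ for some $c>0$. The order in (2.5) is that of the law of the iterated logarithm for independent data, so it cannot be improved in general.

### 2.2. Conditional density estimator

Write $X_j=(X_j',X_j'')$ and $x=(x_1,x_2)$, with first components in $\mathbb R^p$, $1\le p<d$. Let $f^*$ be the density of $X_j'$. Let $\tilde f_n$ be its recursive estimator, built from the same bandwidths and a kernel $K^*$ satisfying (2.1) in dimension $p$. We estimate $f(x_2|x_1)=f(x)/f^*(x_1)$ by $\hat f_n(x_2|x_1)=\hat f_n(x)/\tilde f_n(x_1)$.

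**Theorem 2.4.** *Let $f^*$ be continuous and positive at $x_1$.*

(a) *Under the hypotheses of Theorem 2.1(a) or 2.3(a), $\hat f_n(x_2|x_1)\to f(x_2|x_1)$ a.s.*

(b) *Assume the hypotheses of Theorem 2.1(b) or 2.3(b). Let $f$ and $f^*$ have bounded continuous second derivatives, and let $K$ and $K^*$ have zero first moments and finite second moments. Then*

$$\hat f_n(x_2|x_1)-f(x_2|x_1)=O\Big(\frac1n\sum_{j=1}^nh_j^2\Big)+O\Big(\Big(\frac{\log\log n}{nh_n^d}\Big)^{1/2}\Big)\quad\text{a.s.}$$

**Remark 2.4.** For $h_n\asymp(\log\log n/n)^{1/(4+d)}$, the bound in (b) is $O((\log\log n/n)^{2/(4+d)})$, and the only mixing assumption needed is $\sum\lambda(2^k)<\infty$.

Below, $C$ and $c$ are positive constants whose values may change. We use three known results.

**Lemma 2.1** (Sun, 1984; Cai, 1991, Lemma 2.1). *If $K$ satisfies (2.1) and the density $f$ is continuous at $x$, then $\int h^{-d}K((x-u)/h)f(u)\,du\to f(x)$ as $h\to0$.* □

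**Lemma 2.2** (Freedman, 1975). *Let $D_1,\dots,D_m$ be martingale differences with $|D_i|\le c$, and let $V$ be the sum of their conditional variances. For $u,v>0$,*

$$P\Big\{\max_{l\le m}\sum_{i\le l}D_i\ge u,\ V\le v\Big\}\le\min\Big\{\Big(\frac{ev}{cu}\Big)^{u/c},\ \exp\Big(-\frac{u^2}{2(v+cu)}\Big)\Big\}.\qquad\square$$

**Lemma 2.3** (Bradley and Bryc, 1985; Cai, 1991, Lemma 2.2). *If $0\le\alpha\le1$ and the $(\alpha,\beta)$-mixing coefficients are $\lambda(n)$, then the $(\frac12,\frac12)$-mixing coefficients are $O(\lambda^{\gamma/2}(n))$, where $\gamma=\min\{1/\alpha,1/\beta\}$.* □

Lemma 2.3 is needed only for Remark 2.1. The constant $H$ enters our results through the following inequality.

**Theorem 2.5.** *For every $\varepsilon>0$ there is $B=B(\alpha,\varepsilon)\ge4$ with the following property. Let $Z=\sum_{j=1}^n\eta_j$, where $\eta_j$ is a Borel function of $X_j$ with values in $[0,1]$, and let $EZ\le w$ with $0<w\le1$. Partition $\{0,1,2,\dots\}$ into at most $D$ intervals $G_i$, and put*

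$$\delta(t)=\max_i\sum_{l\in G_i:\ 2^l\ge t}\lambda(2^l),\qquad g(t)=\log^+\frac1{6(w+\delta(t))}.$$

*Then, for all $y\ge1$,*

$$P\{Z>B^{D+1}y\}\le2^D\exp\Big\{-\frac1{H+\varepsilon}\int_1^yg(t)\,\frac{dt}t\Big\}. \tag{2.6}$$

For $D=1$ we have $\delta=\Lambda$. Larger values of $D$ are needed to reach the exact constant for logarithmic mixing rates.

## 3. Proofs

Intervals of indices are sets of consecutive integers. Given variables $\xi_j$ and a finite interval $I$, put

$$S(I)=\sum_{j\in I}\xi_j,\qquad M(I)=\max_{J\subset I}|S(J)|,\qquad\pi_I(v)=P\{M(I)>v\},$$

where $J$ runs over subintervals.

The first lemma is of the type introduced by Hoffmann-Jørgensen (1974) and extended to $\varphi$-mixing by Peligrad (1985). Here we stop the sum from both ends, and split dyadically according to the distance between the two stopping times.

**Lemma 3.1.** *Let $\xi_j$ be a Borel function of $X_j$ with $|\xi_j|\le1$. Let $0\le k<k'$ be integers and $|I|\le2^{k'+1}$. Cut $I$ into consecutive intervals $J$ of length $2^{k+1}$, the last possibly shorter. For $u,v,z>0$,*

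$$\pi_I(u+v+2z+1)\le3\pi_I(u)\pi_I(v)+3\sum_{l=k}^{k'-1}\lambda(2^l)\,\pi_I(u)^\alpha\pi_I(v)^\beta+\sum_J\pi_J(z).$$

*The last sum vanishes if $z\ge2^{k+1}$.*

**Proof.** Let $T$ be the least $i\in I$ with $M(I\cap[1,i])>u$. Let $T'$ be the greatest $j\in I$ with $M(I\cap[j,\infty))>v$. These indices exist with probabilities $\pi_I(u)$ and $\pi_I(v)$. Moreover $\{T=i\}\in\mathscr F_1^i$ and $\{T'=j\}\in\mathscr F_j^\infty$.

Suppose that $|S([s,s'])|>u+v+2z+1$ for some $[s,s']\subset I$, and that $M(J)\le z$ for every piece $J$. Let $i\ge s$ be the first index with $|S([s,i])|>u$. Then $T\le i$ and $|S([s,i])|\le u+1$. The interval $(i,i+2^{k+1})\cap[s,s']$ meets at most two pieces, so its sum has modulus at most $2z$. Hence $|S([i+2^{k+1},s'])|>v$, and $T'-T\ge2^{k+1}$. It follows that $2^{l+1}\le T'-T<2^{l+2}$ for some $l\in[k,k')$.

Write $I_{l,a}=(a2^l,(a+1)2^l]$. We have shown that $(T,T')$ lies in a rectangle $I_{l,a}\times I_{l,a+b}$ with $k\le l<k'$ and $b\in\{2,3,4\}$. By (2.3), the probability of such a rectangle is at most

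$$P\{T\in I_{l,a}\}P\{T'\in I_{l,a+b}\}+\lambda(2^l)P\{T\in I_{l,a}\}^\alpha P\{T'\in I_{l,a+b}\}^\beta .$$

A point $(i,j)$ of such a rectangle satisfies $2^l<j-i<5\cdot2^l$, so it lies in at most three of the rectangles. The first terms therefore sum to at most $3\pi_I(u)\pi_I(v)$. For fixed $l$ and $b$, Hölder's inequality bounds the sum over $a$ of the second terms by $\lambda(2^l)\pi_I(u)^\alpha\pi_I(v)^\beta$. □

**Proof of Theorem 2.5.** We may assume that there are exactly $D$ groups, with left endpoints $0=k_0<\dots<k_{D-1}$. Choose $k_D>k_{D-1}$ with $2^{k_D+1}\ge n$. Take $\xi_j=\eta_j$ for $j\le n$ and $\xi_j=0$ for $j>n$, and define

$$q_k(v)=\sum_{a\ge0}\pi_{I_{k+1,a}}(v).$$

Then $q_{k_D}(v)=P\{Z>v\}$, and $q_k(v)=0$ for $v\ge2^{k+1}$. For $v\ge1$, Markov's inequality gives $q_k(v)\le w$. In particular $\pi_I(u)\pi_I(v)\le w\,\pi_I(u)^\alpha\pi_I(v)^\beta$ for $u,v\ge1$. Summing Lemma 3.1 over the intervals $I_{k'+1,a}$ and using Hölder's inequality, we get, for $u,v\ge1$,

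$$q_{k'}(u+v+2z+1)\le3\Big(w+\sum_{l=k}^{k'-1}\lambda(2^l)\Big)q_{k'}(u)^\alpha q_{k'}(v)^\beta+q_k(z). \tag{3.1}$$

Let $W(t)=\exp\{(H+\varepsilon)^{-1}\int_1^tg(s)\,ds/s\}$ for $t\ge1$, and $W(t)=1$ for $t<1$. Since $g$ is nonnegative and nondecreasing,

$$W(ct)\ge W(t)\,c^{\,g(t)/(H+\varepsilon)}\qquad(0<c\le1\le t).$$

Put $\zeta=e^{-\varepsilon}$. Then $(\alpha\zeta)^\alpha(\beta\zeta)^\beta=e^{-(H+\varepsilon)}$, so

$$W(\alpha\zeta t)^\alpha\,W(\beta\zeta t)^\beta\ge W(t)e^{-g(t)}. \tag{3.2}$$

Choose $B\ge4$ with $\zeta\min\{\alpha,\beta\}B\ge1$ and $(1-\zeta)B\ge3$, and set

$$Q_i=\sup_{v\ge1}W(v/B^{i+1})\,q_{k_i}(v),\qquad0\le i\le D.$$

Each $Q_i$ is finite, and $Q_0\le1$. Fix $i\ge1$ and $v\ge1$, and let $t=v/B^{i+1}$. We claim that

$$W(t)q_{k_i}(v)\le\max\{1,\ \tfrac12Q_i+Q_{i-1}\}. \tag{3.3}$$

If $t\le1$ or $g(t)=0$, then $W(t)=1$ and (3.3) is clear. Otherwise $3(w+\delta(t))=\frac12e^{-g(t)}$. Put $z=v/B$. Then

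$$z\ge4t,\qquad \alpha\zeta v\ge1,\qquad\beta\zeta v\ge1,\qquad\alpha\zeta v+\beta\zeta v+2z+1\le v.$$

Let $k$ be the least integer such that $k\ge k_{i-1}$ and $2^k\ge t$. If $k>k_{i-1}$, then $2^{k+1}<4t\le z$. There are thus three cases.

- If $k\ge k_i$, then $q_{k_i}(v)=0$ and (3.3) holds.
- If $k_{i-1}<k<k_i$, then $q_k(z)=0$.
- If $k=k_{i-1}$, then $q_k(z)\le Q_{i-1}/W(t)$.

In the last two cases, (3.1) and (3.2) give

$$q_{k_i}(v)\le\frac{e^{-g(t)}Q_i}{2W(\alpha\zeta t)^\alpha W(\beta\zeta t)^\beta}+\frac{Q_{i-1}}{W(t)}\le\frac{\frac12Q_i+Q_{i-1}}{W(t)}.$$

This proves (3.3). Taking the supremum over $v$ yields $Q_i\le\max\{1,2Q_{i-1}\}$. Hence $Q_D\le2^D$, which gives (2.6). □

We also need an auxiliary moment bound. Its proof combines Lemma 3.1 with the standard doubling argument for $\rho$-mixing variances (Ibragimov, 1975; Shao, 1995).

**Lemma 3.2.** *Let $\sum\lambda(2^k)<\infty$. Let $\eta_j$ be a Borel function of $X_j$ with values in $[0,1]$ and $E\eta_j\le a$, where $0<a\le1$. Take $\xi_j=\eta_j-E\eta_j$ and $w=a|I|$. For every $p\ge2$,*

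$$EM(I)^p\le C(w+w^{p/2}),$$

*where $C$ depends only on $p$, $\alpha$ and $\lambda(\cdot)$.*

**Proof.** Write $M=M(I)$. Let $c=3^{-p-2}/2$, choose $k$ with $\Lambda(2^k)\le c$, and put $v=2^{k+2}+1+EM/c$. For $u\ge v$ we have $\pi_I(u)\le c$. Lemma 3.1 with $z=(u-1)/2$ then gives $\pi_I(3u)\le3^{-p-1}\pi_I(u)$. Therefore

$$EM^p\le v^{p-1}EM+\sum_{j\ge0}(3^{j+1}v)^p\pi_I(3^jv)\le Cv^{p-1}EM\le C\big(EM+(EM)^p\big). \tag{3.4}$$

Since $EM\le2w$, it remains to show that $EM\le Cw^{1/2}$ for $w\ge1$.

For this purpose take $p=\max\{4,1/\alpha,1/\beta\}$ and $m=\lceil1/a\rceil$. By (3.4), $\|M\|_p\le C_1(1+EM)$. Define

$$e_k=\max_{0\le i\le k}\ \sup_{|I|\le2^im}2^{-i/2}\|M(I)\|_p,\qquad s_k=1+\max_{0\le i\le k}\ \sup_{|I|\le2^im}2^{-i}ES(I)^2 .$$

For fixed $k$, both are bounded independently of $a$ and of the $\eta_j$.

Let $j\le i\le k$ and $|I|\le2^im$. Cut $I$ into at most $2^j$ intervals $J$ of length at most $2^{i-j}m$. Then $M(I)\le\sum_J|S(J)|+2\max_JM(J)$, and so

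$$2^{-i/2}\|M(I)\|_p\le C_1\big(1+2^{j/2}s_k^{1/2}+2^{1-j/4}e_k\big).$$

Fixing $j$ with $C_12^{1-j/4}\le\frac12$, we obtain $e_k^2\le Cs_k$ for all $k$.

Now split an interval of length at most $2^{k+1}m$ into consecutive intervals $I_1,I_2$ of length at most $2^km$. To bound $ES(I_1)S(I_2)$, apply the Cauchy–Schwarz inequality to the first $2^{\lfloor k/2\rfloor}m$ terms of $S(I_2)$, and (2.3) to the others. This gives

$$|ES(I_1)S(I_2)|\le2^ke_k^2\varepsilon_k,\qquad\varepsilon_k=2^{-k/4}+\lambda(2^{\lfloor k/2\rfloor}).$$

Hence $s_{k+1}\le s_k+e_k^2\varepsilon_k\le(1+C\varepsilon_k)s_k$. As $\sum\varepsilon_k<\infty$, both $s_k$ and $e_k$ are bounded. For $w\ge1$, the least $k\ge0$ with $|I|\le2^km$ satisfies $2^k\le2w$. Thus $EM\le Cw^{1/2}$. □

Both parts of Theorems 2.1 and 2.3 will be proved together. In case (a) put $\theta_n=\tau_n$. In case (b) put $\theta_n=\tau_n^{1/2}$ and assume $h_n=O(h_{2n})$. The next lemma reduces the problem to a tail bound for rare events. As in Cai (1991), block sums are approximated by martingale differences, but we use only about $(\log n)^\kappa$ blocks.

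**Lemma 3.3.** *Let $\sum\lambda(2^k)<\infty$, and let $f$ be continuous at $x$. Suppose that there are $A\ge1$ and $0<\kappa<\alpha$ with the following property. For all large $n$ such that $\theta_n\le(\log n)^{\kappa/2}$, every sum $Z$ as in Theorem 2.5 with $EZ\le(\log n)^{-\kappa/3}$ satisfies*

$$P\{Z>A\theta_n\}\le(\log n)^{-1-2\kappa}. \tag{3.5}$$

*Then (2.4) holds in case (a), and (2.5) holds in case (b).*

**Proof.** Let $n$ run through the large powers of $2$, and call a sequence summable if it is summable along these $n$. Write $N=N_n$ and $b=A\theta_n$. For $j\le n$ put

$$\eta_j=h_n^dK_j(x-X_j)/\sup K,\qquad\xi_j=\eta_j-E\eta_j,\qquad S_j=S([1,j]).$$

Then $0\le\eta_j\le1$. By Lemma 2.1, $E\eta_j\le a:=Ch_n^d\le1$.

Let $L$ be the power of $2$ with $\frac12(\log n)^\kappa<L\le(\log n)^\kappa$. Cut $[1,n]$ into blocks $I_1,\dots,I_L$ of length $m=n/L$, and put $w=am=CN/L$.

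*Step 1: $P\{\max_iM(I_i)>b\}$ is summable.* Suppose first that $N>(\log n)^{\kappa/2}$. Since $b^2\ge\tau_n$, Lemma 3.2 bounds this probability by

$$CL\Big(\frac{1+w}{\tau_n}\Big)^{p/2}\le C(\log n)^\kappa\Big(\frac{\log\log n}{(\log n)^{\kappa/2}}\Big)^{p/2}\le(\log n)^{-2}$$

for a large fixed $p$.

Suppose next that $N\le(\log n)^{\kappa/2}$. Then $\theta_n\le(\log n)^{\kappa/2}$ and $w\le(\log n)^{-\kappa/3}$. Since $M(I_i)\le\max\{\sum_{j\in I_i}\eta_j,\,w\}$, (3.5) bounds the probability by $(\log n)^{-1-\kappa}$.

*Step 2: conditional moments.* Put $Y_i=S(I_i)1\{|S(I_i)|\le b\}$. Let $\mathscr G_i=\mathscr F_1^{im}$, with $\mathscr G_i$ trivial for $i\le0$. By Lemma 3.2,

$$\sum_iEY_i^2\le CN,\qquad\sum_i|EY_i|\le\sum_iES(I_i)^2/b\le CN/b .$$

For $s=1,2$ define $R_s=\sum_i|E(Y_i^s|\mathscr G_{i-2})-EY_i^s|$. By (2.3), duality and Lemma 3.2,

$$\|E(Y_i^s|\mathscr G_{i-2})-EY_i^s\|_{1/\beta}\le\lambda(m)\|Y_i^s\|_{1/\beta}\le C\lambda(m)N^{s/2}.$$

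The sequence $\lambda(2^k)$ is nonincreasing with a finite sum, and $m\ge n^{1/2}$. Hence $\lambda(m)\le C/\log n$, and

$$P\{R_s>N^{s/2}\}\le C(\log n)^{-(1-\kappa)/\beta}.$$

This is summable because $\kappa<\alpha$.

*Step 3: the martingales.* The variables $D_i=Y_i-E(Y_i|\mathscr G_{i-2})$ form two martingale difference sequences, one for odd $i$ and one for even $i$. They are bounded by $2b$. On $\{R_2\le N\}$ their conditional variances sum to at most $v=C_0N$.

In case (a) take $u=\varepsilon N$, with $\varepsilon>0$ arbitrary. The first bound of Lemma 2.2 is

$$\Big(\frac{eC_0}{2A\varepsilon\tau_n}\Big)^{\varepsilon\log\log n/(2A)},$$

which is eventually at most $(\log n)^{-2}$, since $\tau_n\to\infty$.

In case (b) take $u=C_2(N\log\log n)^{1/2}$. The second bound of Lemma 2.2 is

$$\exp\Big(-\frac{C_2^2\log\log n}{2(C_0+2AC_2)}\Big),$$

which is at most $(\log n)^{-2}$ for a large constant $C_2$.

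Apply these bounds to both sequences and both signs. With Steps 1 and 2, the Borel–Cantelli lemma shows that almost surely, for all large $n=2^k$,

$$\max_{j\le n}|S_j|\le b+2u+N^{1/2}+CN/b .$$

The right side is $(2\varepsilon+o(1))N$ in case (a), and at most $C(N\log\log n)^{1/2}$ in case (b).

Finally, for $n/2<j\le n$ we have $|\hat f_j(x)-E\hat f_j(x)|\le C|S_j|/N$. In case (a) this gives (2.4), since $E\hat f_j(x)\to f(x)$ by Lemma 2.1. In case (b) it gives (2.5), since $h_{n/2}\le Ch_n$ implies $\tau_j\le C\tau_n$. □

**Proof of Theorem 2.3.** Choose $A_0\ge1$ and $H'$ with $\liminf\Phi(A_0\theta_n)/\log\log n>H'>H$. Then choose $\varepsilon>0$, $\kappa\in(0,\alpha)$ and $A_1>1$ such that

$$\frac{H'-2\kappa}{H+\varepsilon}>1+2\kappa,\qquad\frac\kappa3\log A_1>H'.$$

Let $n$ be large and $\theta_n\le(\log n)^{\kappa/2}$. Apply Theorem 2.5 with $D=1$, $w=(\log n)^{-\kappa/3}$ and $y=A_1A_0\theta_n$. We have $g\ge0$ and

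$$g(t)\ge\min\{\log(1/w),\ \log^+(1/\Lambda(t))\}-\log12 .$$

If $\Lambda(A_0\theta_n)\le w$, the part of the integral in (2.6) over $[A_0\theta_n,y]$ is at least

$$\big(\tfrac\kappa3\log\log n-\log12\big)\log A_1\ge H'\log\log n.$$

Otherwise $\Lambda>w$ on $[1,A_0\theta_n]$, and the part over this range is at least

$$\Phi(A_0\theta_n)-\log12\cdot\log(A_0\theta_n)\ge(H'-2\kappa)\log\log n .$$

In both cases (3.5) holds with $A=B^2A_1A_0$, and Lemma 3.3 applies. □

**Proof of Theorem 2.1.** We first note that if $z_n\ge1$ and $1\le v_n\le(\log\log n)^C$, then

$$\Psi(v_nz_n)\le(1+o(1))\Psi(z_n)+o(\log\log n). \tag{3.6}$$

Indeed, $\psi(y)=\Psi(e^y)$ is increasing and regularly varying. Given $\varepsilon>0$, there is therefore $\delta>0$ such that, for all $y,y'\ge0$,

$$\psi(y+y')\le\psi((1+\delta)y)+\psi((1+\delta^{-1})y')\le(1+\varepsilon)\psi(y)+C(1+y')^C.$$

Taking $y=\log z_n$ and $y'=\log v_n$ gives (3.6). By (3.6), the hypothesis of either part implies

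$$\liminf\Psi(\theta_n)/\log\log n>H. \tag{3.7}$$

Let $r=\lim\ell(t)/\log\log t$. Since $r>1$, we have $\sum\lambda(2^k)<\infty$.

Suppose that $r=\infty$. For each $\varepsilon\in(0,1)$,

$$\Lambda(t)\le Ce^{-(1-\varepsilon)\ell(t)}\sum_{l\ge0}e^{-\varepsilon\ell(2^l)},$$

and the series converges. Hence $\Phi(z)\ge(1-o(1))\Psi(z)$, and the result follows from (3.7) and Theorem 2.3.

Suppose that $r<\infty$, so that $\Psi(z)\sim r\log z\log\log z$. Put $s=s_n=\log\theta_n$, which tends to infinity. By (3.7), we can choose $r'\in(1,r)$, $\varepsilon\in(0,\frac12)$ and $\kappa\in(0,\alpha)$ with

$$\liminf\frac{(1-2\varepsilon)\,r's\log s}{(H+\varepsilon)\log\log n}>1+2\kappa. \tag{3.8}$$

Note that $\lambda(2^l)\le Cl^{-r'}$ for $l\ge1$. Let $n$ be large with $\theta_n\le(\log n)^{\kappa/2}$, so that $s\le\log\log n$. Put

$$w=(\log n)^{-\kappa/3},\qquad k_1=\lceil\varepsilon s\rceil,\qquad D=1+\lceil s/\log s\rceil .$$

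Take $[0,k_1)$ as the first group. Cut $[k_1,\infty)$ where the partial sums of $\sum_{l\ge k_1}\lambda(2^l)$ first reach $j\Lambda(2^{k_1})/(D-1)$, for $1\le j\le D-2$. This produces at most $D-1$ further groups. For $t\ge2^{k_1}$,

$$\delta(t)\le\lambda(2^{k_1})+\frac{\Lambda(2^{k_1})}{D-1}\le Cs^{-r'}\log s .$$

For large $n$ we also have $w\le s^{-r'}$ and $2^{k_1}\le\theta_n^\varepsilon$. Thus $g(t)\ge(r'-o(1))\log s$ for $t\ge\theta_n^\varepsilon$.

Since $D=o(s)$, we have $B^{D+1}\le\theta_n^\varepsilon$ and $2^D=(\log n)^{o(1)}$. Inequality (2.6) with $y=\theta_n^{1-\varepsilon}$ now gives

$$P\{Z>\theta_n\}\le(\log n)^{o(1)}\exp\Big\{-\frac{(1-2\varepsilon)(r'-o(1))\,s\log s}{H+\varepsilon}\Big\}.$$

By (3.8), this implies (3.5) with $A=1$. Lemma 3.3 completes the proof. □

**Proof of Theorem 2.2.** Renewal chains are a classical source of counterexamples under mixing; see Davydov (1973) and Doukhan, Massart and Rio (1994). The task here is to choose the renewal law so that the $(\alpha,\beta)$-coefficient has the prescribed order.

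*Step 1: construction.* Let $t_n=N_n$ in part (a), and $t_n=N_n^{1/2}$ in part (b). Choose $\varepsilon>0$ so that $\sigma=(1+\varepsilon)/H$ satisfies

$$\sigma\limsup\Psi(t_n)/\log\log n<1. \tag{3.9}$$

Define a law $\nu$ on the positive integers through its tail $\bar\nu(s)=\sum_{t\ge s}\nu(t)$, by

$$\bar\nu(1)=1,\qquad\bar\nu(s)=c_0e^{-\sigma\Psi(s)}\quad(s\ge2).$$

Since $\Psi(s)/\log s\to\infty$, we can take $c_0\in(0,1]$ so small that the mean $\mu=\sum_s\bar\nu(s)$ is at most $\frac32$.

Take a two-sided stationary renewal process on the integers with spacing law $\nu$. Each renewal starts a *run*, which ends just before the next renewal. Give the runs independent values with density $f$, independently of the renewals, and let $X_j$ be the value of the run containing $j$. This process is stationary with marginal density $f$.

*Step 2: two estimates.* Put $\Delta(v)=\sum_{s>v}\bar\nu(s)$. For $s\ge n^{1/3}$, regular variation gives $\Psi(s)\ge\frac12\ell(s^{1/2})\log s\ge c\,\ell(n)\log s$. Therefore

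$$\Delta(n^{1/3})=O(e^{-q\ell(n)})\quad\text{for every }q>0. \tag{3.10}$$

Let $u_k$ be the probability of a renewal at $k$ given one at $0$, for $k\ge0$, and put $u_k=0$ for $k<0$. Let $Q(z)=\sum_{s\ge2}\bar\nu(s)z^{s-1}$, so that $Q(1)=\mu-1\le\frac12$. The renewal equation gives

$$(1-z)\sum_ku_kz^k=\frac1{1+Q(z)}=\sum_{j\ge0}(-Q(z))^j.$$

Hence $|u_k-1/\mu|$ is at most the sum of the coefficients of degree greater than $k$ in $\sum_jQ^j$. The powers $j>\sqrt k$ contribute at most $2^{1-\sqrt k}$. For $j\le\sqrt k$, one of the $j$ factors must have degree greater than $\sqrt k$, so $Q^j$ contributes at most $j2^{1-j}\Delta(\sqrt k)$. By (3.10), and since $\ell(n)\le(\log n)^C$ for large $n$,

$$\sup_{k\ge n/3}|\mu u_k-1|=O(e^{-\ell(n)}). \tag{3.11}$$

*Step 3: the mixing rate.* Let $\xi$ be a function of $(X_j)_{j\le0}$ and $\eta$ a function of $(X_j)_{j\ge n}$, with $\|\xi\|_{1/\alpha}=\|\eta\|_{1/\beta}=1$. Let $R$ be the first renewal in $[1,\infty)$, and $R'$ the last renewal in $(-\infty,n]$. By the renewal property,

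$$E[\xi\eta;R=i,R'=i']=\mu u_{i'-i}\,E[\xi;R=i]\,E[\eta;R'=i']\qquad(1\le i\le i'\le n).$$

Consequently

$$E\xi\eta-E\xi E\eta=E[\xi\eta;R>n]+\sum_{i\ge1,\ i'\le n}(\mu u_{i'-i}-1)\,E[\xi;R=i]\,E[\eta;R'=i']. \tag{3.12}$$

We have $|\mu u_k-1|\le1$ and $P\{R=s\}=P\{R'=n+1-s\}=\bar\nu(s)/\mu$. By Hölder's inequality, the terms with $i>n/3$ or $i'<2n/3$ contribute at most $\Delta(n/3)^\beta+\Delta(n/3)^\alpha$. The other terms have $i'-i\ge n/3$. By (3.10) and (3.11), the double sum in (3.12) is $O(e^{-\ell(n)})$.

On $\{R>n\}$ a single run covers $[0,n]$. For $s,t\ge1$, this run is $[1-s,n+t-1]$ with probability $\nu(m)/\mu$, where $m=n+s+t-1$. Given the run and its value, the parts of the process before and after it are independent.

Let $F(s,y)$ be the conditional mean of $|\xi|$, given that the run containing $0$ starts at $1-s$ and has value $y$. Let $G(t,y)$ be the conditional mean of $|\eta|$, given that the run containing $n$ ends at $n+t-1$ and has value $y$. Put

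$$a_s=\Big(\frac{\bar\nu(s)}\mu\int F(s,y)^{1/\alpha}f(y)\,dy\Big)^\alpha,\qquad b_t=\Big(\frac{\bar\nu(t)}\mu\int G(t,y)^{1/\beta}f(y)\,dy\Big)^\beta .$$

Jensen's inequality gives $\sum a_s^{1/\alpha}\le1$ and $\sum b_t^{1/\beta}\le1$. Hölder's inequality in $y$ gives

$$E[|\xi\eta|;R>n]\le\sum_{s,t\ge1}\frac{\nu(m)}{\bar\nu(s)^\alpha\bar\nu(t)^\beta}\,a_sb_t. \tag{3.13}$$

Let $c_1=\exp(-H/\min\{\alpha,\beta\})$ and $n\ge1/c_1$. As $\ell$ is nondecreasing,

$$\Psi(m)-\Psi(s)\ge\ell(c_1m)\min\{\log(m/s),\ \log(1/c_1)\},$$

and likewise for $t$. Since $s+t\le m$, concavity of the logarithm gives $\alpha\log(m/s)+\beta\log(m/t)\ge H$. Together with the choice of $c_1$, this yields

$$\Psi(m)-\alpha\Psi(s)-\beta\Psi(t)\ge H\ell(c_1m).$$

Moreover $\nu(m)\le\sigma\bar\nu(m)\ell(m+1)/m$, and $\ell(c_1m)\sim\ell(m)\sim\ell(m+1)$. Hence

$$\frac{\nu(m)}{\bar\nu(s)^\alpha\bar\nu(t)^\beta}\le\frac{C\ell(m+1)}m\,e^{-(1+\varepsilon)\ell(c_1m)}\le\frac{Ce^{-\ell(m)}}m\le\frac{Ce^{-\ell(n)}}{s+t}.$$

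By Hilbert's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 315), $\sum a_sb_t/(s+t)\le\pi/\sin(\pi\alpha)$. So (3.13) is $O(e^{-\ell(n)})$, uniformly in $\xi$ and $\eta$. This proves $\lambda(n)=O(e^{-\ell(n)})$.

*Step 4: long runs near $x$.* Number the runs that start at positive times, and let $L_i$ and $U_i$ be the length and value of the $i$th. The pairs $(L_i,U_i)$ are independent. Since $\mu<2$, almost surely the $i$th run lies in $[i,2i]$ for all large $i$.

Choose $c_2>0$ with $K(u)\ge c_2$ for $\|u\|\le c_2$. Fix $q>0$ and put

$$v_i=t_i(\log\log i)^{q+1},\qquad E_i=\{L_i\ge v_i,\ \|U_i-x\|\le c_2h_{2i}\}.$$

By (3.6) and (3.9), $P\{L_i\ge v_i\}\ge c/\log i$ for large $i$. Also $P\{\|U_i-x\|\le c_2h_{2i}\}\ge ch_{2i}^d\ge c/i$. Thus $\sum P(E_i)=\infty$, and almost surely infinitely many $E_i$ occur.

Let $i$ be large and let $E_i$ occur. For $j$ in the $i$th run, $K_j(x-X_j)\ge c_2h_i^{-d}$, whereas $EK_j(x-X_j)\le C$. So $n(\hat f_n(x)-E\hat f_n(x))$ increases by at least $cv_ih_i^{-d}$ across the run. At the end of the run or just before its start, we therefore find $n\in[i-1,2i]$ with

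$$|\hat f_n(x)-E\hat f_n(x)|\ge cv_i/N_i .$$

In part (a) the right side tends to infinity. Since $\hat f_n\ge0$ and $E\hat f_n(x)$ is bounded, $\limsup\hat f_n(x)=\infty$. In part (b) the right side is $cN_i^{-1/2}(\log\log i)^{q+1}$. Since $h_n=O(h_{2n})$, we have $N_n\asymp N_i$, and the assertion follows. □

**Proof of Theorem 2.4.** The mixing coefficients of $\{X_j'\}$ are at most $\lambda(n)$, and $nh_n^p\ge nh_n^d$ for large $n$. Hence Theorem 2.1 or 2.3 applies to $\tilde f_n(x_1)$ as well as to $\hat f_n(x)$. In particular $\tilde f_n(x_1)\to f^*(x_1)>0$ almost surely. Part (a) follows.

For (b), write

$$\hat f_n(x_2|x_1)-f(x_2|x_1)=\frac{(\hat f_n(x)-f(x))-f(x_2|x_1)\,(\tilde f_n(x_1)-f^*(x_1))}{\tilde f_n(x_1)}.$$

By (2.5), the random errors of both estimators are $O(\tau_n^{-1/2})$ almost surely. By Taylor's formula, both biases are $O(n^{-1}\sum_{j\le n}h_j^2)$. □

## References

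R.C. Bradley and W. Bryc, Multilinear forms and measures of dependence between random variables, J. Multivariate Anal. 16 (1985) 335–367.

Z. Cai, Strong consistency and rates for recursive nonparametric conditional probability density estimates under (α, β)-mixing conditions, Stochastic Process. Appl. 38 (1991) 323–333.

Yu.A. Davydov, Mixing conditions for Markov chains, Theory Probab. Appl. 18 (1973) 312–328.

L. Devroye, On the pointwise and the integral convergence of recursive kernel estimates of probability densities, Utilitas Math. 15 (1979) 113–128.

P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.

D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

P. Hall, Laws of the iterated logarithm for nonparametric density estimators, Z. Wahrsch. Verw. Gebiete 56 (1981) 47–61.

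G.H. Hardy, J.E. Littlewood and G. Pólya, Inequalities (Cambridge Univ. Press, Cambridge, 2nd ed., 1952).

J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Math. 52 (1974) 159–186.

Y. Huang, X. Chen and W.B. Wu, Recursive nonparametric estimation for time series, IEEE Trans. Inform. Theory 60 (2014) 1301–1312.

I.A. Ibragimov, A note on the central limit theorem for dependent random variables, Theory Probab. Appl. 20 (1975) 135–141.

E. Liebscher, Strong convergence of sums of α-mixing random variables with applications to density estimation, Stochastic Process. Appl. 65 (1996) 69–80.

E. Masry, Nonparametric estimation of conditional probability densities and expectations of stationary processes: strong consistency and rates, Stochastic Process. Appl. 32 (1989) 109–127.

E. Masry and L. Györfi, Strong consistency and rates for recursive probability density estimators of stationary processes, J. Multivariate Anal. 22 (1987) 79–93.

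A. Mokkadem, M. Pelletier and Y. Slaoui, The stochastic approximation method for the estimation of a multivariate probability density, J. Statist. Plann. Inference 139 (2009) 2459–2478.

M. Peligrad, An invariance principle for φ-mixing sequences, Ann. Probab. 13 (1985) 1304–1313.

M. Peligrad, Properties of uniform consistency of the kernel estimators of density and regression functions under dependence assumptions, Stochastics Stochastics Rep. 40 (1992) 147–168.

Q.M. Shao, Maximal inequalities for partial sums of ρ-mixing sequences, Ann. Probab. 23 (1995) 948–965.

Z.G. Sun, Asymptotic unbiasedness and strong consistency for density function estimators, Acta Math. Sinica 27 (1984) 769–782.

E.J. Wegman and H.I. Davies, Remarks on some recursive estimators of a probability density, Ann. Statist. 7 (1979) 316–327.

C.T. Wolverton and T.J. Wagner, Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Inform. Theory 15 (1969) 258–265.

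Y. Zhao and Z. Lin, Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882 (2013).
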